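# Coarse-Grid Training Is Superconvergent for Smooth Fourier Neural Operators with Matérn Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

A Fourier neural operator (FNO) is often trained on a grid with $N$ points per axis and then evaluated on a finer one. Existing guarantees charge the trained model with the full discretization error of its training grid. We show that the actual cost can be much smaller. We consider FNOs of any fixed depth with smooth activation, bounded weight norms and a fixed mode cutoff. The inputs are Matérn-type Gaussian fields of regularity $s>0$ on the $d$-dimensional torus, and the target is any square-integrable translation-equivariant operator.

In this setting, a minimizer of the population least-squares loss on the coarse grid attains the best continuum error in the class, up to a factor $1+o(1)$ and an additive term $N^{-(2s+d)+\varepsilon}$. The exponent is sharp. It is twice the exponent of the error that the coarse grid can force on every predictor. We then combine the losses on nested subgrids of the same data, with signed weights. For any prescribed $p$, such a combination reduces the additive term to $O(N^{-p})$. The constants are independent of the width, and no identifiability condition is needed. The proofs rest on an all-orders expansion of correlations between discretized FNOs and on a relative bound for the discretization mismatch.

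## 1 Introduction

### 1.1 Background

Neural operators approximate maps between function spaces with parameters that are shared across discretizations (Kovachki et al., 2023). For FNOs, Li et al. (2021) reported that a model fitted to coarse data can be used on finer grids without retraining. This is called zero-shot super-resolution, and it matters because fine data are expensive.

Sharing parameters does not make the outputs agree. Pointwise activations create aliasing (Bartolucci et al., 2023), and Gao et al. (2025) named the resulting discrepancy the discretization mismatch error (DME). For a fixed FNO with smooth activation and an input in $H^s$, $s>d/2$, Lanthaler et al. (2024) bounded the discretization error by $O(N^{-s})$. Anonymous (2026), the starting point of this paper, compared nested dyadic grids at their common points. For one layer in one dimension, they obtained a bound $O(N^{-1})$ that is uniform in the finer grid.

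### 1.2 Motivation

These estimates hold the parameters fixed, whereas in practice the coarse grid is also used to choose them. Anonymous (2026) noted that minimizers may vary with $N$ and bounded the difference between two losses. Fanaskov & Oseledets (2022) observed that an FNO can learn to compensate for aliasing and thereby become biased on finer grids. Sakarvadia et al. (2026) documented failures of super-resolution and recommended adding finer training data.

A theory of training at one resolution and testing at another was called for by Subedi & Tewari (2025). They had treated a linear Fourier layer (Subedi & Tewari, 2024). They later proved that zero-shot super-resolution is impossible in general and possible for Hölder outputs, with a bound limited by the training resolution (Subedi & Tewari, 2026). Berner et al. (2025) and Xu et al. (2026) compare errors across grids by adding discretization errors. In each of these upper bounds, the discretization error of the training grid remains after the test grid has been refined.

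> *Can an FNO that has seen only coarse data be more accurate on fine grids than any predictor can be on the coarse grid, and by how much?*

### 1.3 Contribution

We answer this question for Matérn-type Gaussian inputs, translation-equivariant targets, and norm-bounded FNOs of fixed depth with smooth activation (Assumption 3.1). Put $\gamma:=2s+d$, and let $\mathcal E_\infty$ be the root-mean-square error in the continuum.

#### 1.3.1 Least squares doubles the order

Every minimizer $\hat{\boldsymbol\theta}$ of the population loss on the coarse grid satisfies
$$
\mathcal E_\infty(\hat{\boldsymbol\theta})\le(1+o(1))\min_{\boldsymbol\theta}\mathcal E_\infty(\boldsymbol\theta)+O(N^{-\gamma+\varepsilon})
$$
for every $\varepsilon>0$ (Theorem 3.7 (i)). There is a target in the class for which every minimizer has continuum error at least $cN^{-\gamma}$, while every predictor using only coarse inputs has error at least $cN^{-\gamma/2}$ (Theorem 3.8). For that target, refining the test grid squares the error of the trained model, up to $N^{\varepsilon}$.

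#### 1.3.2 Subgrids give every order

Data on a dyadic grid contain data on the grids of sizes $N/2,N/4,\dots$. For every $p$, an explicit signed combination of the corresponding losses replaces $N^{-\gamma+\varepsilon}$ by $N^{-p}$ (Theorem 3.7 (ii)). The inputs may be arbitrarily rough, and neither the architecture nor the data change. Convex combinations cannot achieve this (Theorem 3.8). Appendix C gives finite-sample versions of both upper bounds for targets of linear growth.

#### 1.3.3 Comparison with existing bounds

Table 1 compares the terms caused by the training grid. The earlier bounds do not require Gaussian inputs or equivariant targets, and our improvement uses both.

**Table 1:** Effect of the training grid on the root-mean-square test error.

| | Setting | Grid term |
|---|---|---|
| Lanthaler et al. (2024), with the triangle inequality | deep FNO, $H^s$ inputs, $s>d/2$ | $N^{-s}$ |
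| Subedi & Tewari (2024) | linear layer, $H^s$ data, $s>d/2$ | $N^{-s/2}$ |
| Subedi & Tewari (2026) | $\alpha$-Hölder outputs, $\alpha\le1$ | $N^{-\alpha}$ |
| Theorem 3.7 (i) | deep FNO, Assumption 3.1, $s>0$ | $N^{-2s-d+\varepsilon}$ |
| Theorem 3.7 (ii) | the same, extrapolated loss | $N^{-p}$ for any $p$ |

Several ingredients have classical precedents. Noise in a covariate causes a bias of the order of its variance, which Cook & Stefanski (1994) reduce by extrapolation. Dhaene & Jochmans (2015) extrapolate objective functions over subsamples. Expansions in the mesh size underlie the methods of Talay & Tubaro (1990) and Symanzik (1983). Lyness (1976) and Buchheit & Keßler (2021) expand quadrature errors at a point singularity, and Altmeyer (2021) studies Riemann sums along stochastic processes.

Two further steps are needed for FNOs. Their expansion involves singularities along many intersecting diagonals (Lemma 3.5). Moreover, the usual passage from a loss to its minimizer inverts a Hessian, which is singular for overparameterized networks. Lemma 3.4 replaces that step.

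## 2 Preliminaries

**Table 2:** Notation.

| Notation | Description |
|---|---|
| $N,M$ | Grid sizes in $\{1,2,4,\dots\}\cup\{\infty\}$ |
| $\Lambda_N$ | The grid $\{0,1/N,\dots,(N-1)/N\}^d$, with $\Lambda_\infty=\mathbb T^d=\mathbb R^d/\mathbb Z^d$ |
| $\lambda_N$ | The uniform probability measure on $\Lambda_N$ |
| $T,\ d_v$ | Depth and width |
| $K$ | The modes $\{-k_{\max},\dots,k_{\max}\}^d$, with $k_{\max}\ge1$ |
| $\lVert\cdot\rVert,\ \langle\cdot,\cdot\rangle$ | The $L^2$ norm and inner product for random variables |

### 2.1 Architecture of the discretized FNO

For $a:\mathbb T^d\to\mathbb R$ and $x\in\Lambda_N$, set $v_0(x)=\boldsymbol p\,a(x)$ and
$$
v_{t+1}(x)=\sigma\Big(W_tv_t(x)+\sum_{k\in K}R_t^k\int e^{2\pi ik\cdot(x-y)}v_t(y)\,\lambda_N(dy)+\boldsymbol b_t\Big),\qquad 0\le t<T. \tag{1}
$$
The output is $\Psi^N_{\boldsymbol\theta}(a)(x)=\boldsymbol q^\top v_T(x)$. The activation acts entrywise, and $R_t^{-k}$ is the entrywise conjugate of $R_t^k$. The case $N=\infty$ is the continuum FNO.

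### 2.2 Parameterization

The parameter $\boldsymbol\theta\in\mathbb R^{d_{\boldsymbol\theta}}$ consists of $\boldsymbol p,\boldsymbol q,\boldsymbol b_t\in\mathbb R^{d_v}$, $W_t\in\mathbb R^{d_v\times d_v}$ and $R_t^k\in\mathbb C^{d_v\times d_v}$. Its norm is the largest of the Euclidean norms of the vectors and the operator norms of the matrices. Let $\Theta$ be the closed ball of radius $D\ge1$, and put $B:=2Dk_{\max}$.

### 2.3 Losses on nested grids

For a random input $a$ and a target operator $G$, define
$$
\mathcal L_N(\boldsymbol\theta):=\mathbb E\int|\Psi^N_{\boldsymbol\theta}(a)-G(a)|^2\,d\lambda_N,\qquad \mathcal E_N:=\mathcal L_N^{1/2}.
$$
The labels are point values of the continuum output $G(a)$. Let
$$
\mathcal I:=\{2si+j:\ i,j\in\mathbb Z,\ i\ge1,\ j\ge d\}.
$$
This set is locally finite and closed under addition, and its least element is $\gamma=2s+d$. For an integer $J\ge0$, define weights $w_j$ and the *extrapolated loss* by
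$$
\Pi_J(z):=\prod_{\alpha\in\mathcal I,\ \alpha\le J}\Big(\frac{1-2^{-\alpha}z}{1-2^{-\alpha}}\Big)^J=\sum_{j=0}^{r_J}w_jz^j,\qquad
\mathcal L_N^{(J)}:=\sum_{j=0}^{r_J}w_j\,\mathcal L_{N/2^j}\quad(N\ge2^{r_J}). \tag{2}
$$
The weights sum to one. They annihilate $N^{-\alpha}(\log N)^i$ whenever $\alpha\in\mathcal I$, $\alpha\le J$ and $i<J$. The loss $\mathcal L^{(J)}_N$ uses only the values of $a$ and $G(a)$ on $\Lambda_N$, and its grids have at most $2N^d$ points in total.

### 2.4 Smooth functionals

We regard the grid as an argument of the network, using derivatives with respect to a measure as in mean-field theory (Carmona & Delarue, 2018). Let $\mu_a^N$ be the image of $\lambda_N$ under $y\mapsto(y,a(y))$. Let $\Omega_R=\mathbb T^d\times[-R,R]$, and let $E_{m,R}$ be the dual of $C^m(\Omega_R)$. The norm of $C^m$ is the largest supremum of a partial derivative of order at most $m$.

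Consider a real function $F(u,\mu)$ of $u\in\mathbb R$ and a compactly supported distribution $\mu$ on $\mathbb T^d\times\mathbb R$. We call $F$ a *smooth functional* if it is $C^m$ on $[-R,R]\times E_{m,R}$ for all $m,R$, and
$$
|F|_m:=\sup_{R\ge1}e^{-R}\sup\big\{|\nabla^jF(u,\mu)|:\ j\le m,\ |u|\le R,\ \|\mu\|_{E_{m,R}}\le1\big\}<\infty
$$
for all $m$. Here $|\nabla^jF|$ is the operator norm of the Fréchet derivative. The quantities $|F|_m$ increase with $m$. We write $F_N(a):=F(a(0),\mu_a^N)$.

## 3 Main results

**Assumption 3.1.**

(A1) *The input is a centered stationary Gaussian field with covariance $\mathcal C(x)=\sum_kS(k)e^{2\pi ik\cdot x}$, where $S(k)\asymp(1+|k|)^{-2s-d}$ and $s>0$. The covariance is $C^\infty$ away from $0$. Near $0$ it equals $c_0(x)+|x|^{2s}(c_1(x)+c_2(x)\log|x|)$ with $c_0,c_1,c_2\in C^\infty$.*

(A2) *The activation is $C^\infty$, $\sigma(0)=0$, and each derivative of positive order is bounded.*

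(A3) *The target is translation equivariant: $G(a)(x)=g(a(\cdot+x))$ for a measurable $g$ with $\mathbb E\,g(a)^2<\infty$.*

**Remark 3.2.** (A1) holds for the Matérn law $\mathcal N(0,(\tau^2-\Delta)^{-s-d/2})$. Its covariance is the periodization of a multiple of $|x|^sK_s(\tau|x|)$, and the series for the Bessel function $K_s$ gives the local form. The Burgers and Navier–Stokes inputs of Li et al. (2021) are of this type. Sample paths belong to $H^{s'}$ exactly when $s'<s$. (A2) covers GeLU and tanh, but not ReLU. (A3) requires no continuity of $G$.

Assumption 3.1 is in force from now on. Unless stated otherwise, constants depend only on $d,T,\sigma$, the law of $a$, and the exponents and orders in the statement. They do not depend on $d_v$, $D$, $k_{\max}$, $G$ or the grid.

We first place FNOs in the class of Section 2.4. The proof is in Appendix B.1.

**Lemma 3.3.** *For each $\boldsymbol\theta\in\Theta$ there is a smooth functional $F^{\boldsymbol\theta}$ such that $F_N^{\boldsymbol\theta}(a)=\Psi^N_{\boldsymbol\theta}(a)(0)$ for all $N\le\infty$, and $|F^{\boldsymbol\theta}|_m\le B^{C_m}$ for all $m$.*

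Next, a smooth functional that is small in the continuum is also small on grids. This is not a consequence of continuity, since $\mu_a^N$ approaches $\mu_a^\infty$ only at a fixed algebraic rate. The proof is in Appendix B.2.

**Lemma 3.4.** *For $\varepsilon\in(0,1)$ and $p>0$ there are $m$ and $C$ such that every smooth functional with $|F|_m\le1$ satisfies*
$$
\|F_N\|\le C\|F_\infty\|^{1-\varepsilon}+CN^{-p}\qquad\text{for all }N.
$$

The third lemma describes how correlations depend on the grid. The proof is in Appendix B.3.

**Lemma 3.5.** *For $p>0$ there are $m$ and $C$ with the following property. Let $|F|_m,|F'|_m\le1$, and let $f(N)$ be either $\langle F_N,F'_N\rangle-\langle F_\infty,F'_\infty\rangle$ or $\langle F_N,F'_\infty\rangle-\langle F_\infty,F'_\infty\rangle$. Then*
$$
\Big|f(N)-\sum_{\alpha\in\mathcal I,\ \alpha\le p}N^{-\alpha}P_\alpha(\log_2N)\Big|\le CN^{-p}\qquad\text{for all finite }N, \tag{3}
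$$
*where the $P_\alpha$ are polynomials whose degrees and coefficients are bounded by $C$.*

Together these lemmas give a relative bound for the pointwise DME. Two FNOs with close outputs undergo nearly the same change under refinement, even if their parameters are unrelated. The proof is in Appendix B.4.

**Theorem 3.6.** *Let $0<\varepsilon<\gamma/2$ and $p>0$. For $\boldsymbol\theta,\boldsymbol\theta'\in\Theta$, $N\le M\le\infty$ and $x\in\Lambda_N$, put $\Delta_M:=\Psi^M_{\boldsymbol\theta}(a)(x)-\Psi^M_{\boldsymbol\theta'}(a)(x)$. Then*
$$
\|\Delta_M-\Delta_N\|\le CN^{-\gamma/2+\varepsilon}\|\Delta_N\|+B^CN^{-p}.
$$

We can now state the main theorem. It compares any two parameters, so it also applies when training does not reach a global minimum. The proof is in Appendix B.5.

**Theorem 3.7 (Superconvergence).** *Suppose that Assumption 3.1 holds. Let $0<\varepsilon<\gamma/2$ and $p>0$. There are $J$ and $C$ such that the following hold for every width, all $\hat{\boldsymbol\theta},\boldsymbol\theta\in\Theta$, all finite dyadic $N$ and all $\zeta\ge0$.*

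*(i) If $\mathcal L_N(\hat{\boldsymbol\theta})\le\mathcal L_N(\boldsymbol\theta)+\zeta^2$, then*
$$
\mathcal E_\infty(\hat{\boldsymbol\theta})\le\big(1+CN^{-\gamma/2+\varepsilon}\big)\mathcal E_\infty(\boldsymbol\theta)+2\zeta+B^CN^{-\gamma+\varepsilon}.
$$

*(ii) If $N\ge2^{r_J}$ and $\mathcal L^{(J)}_N(\hat{\boldsymbol\theta})\le\mathcal L^{(J)}_N(\boldsymbol\theta)+\zeta^2$, then*
$$
\mathcal E_\infty(\hat{\boldsymbol\theta})\le\big(1+CN^{-\gamma/2+\varepsilon}\big)\mathcal E_\infty(\boldsymbol\theta)+2\zeta+B^CN^{-p}.
$$

Theorem 3.6 with $\boldsymbol\theta'=0$ gives $|\mathcal E_M-\mathcal E_\infty|\le B^CM^{-\gamma/2+\varepsilon}$. Thus the rate in (i) is already reached on test grids with $M\ge N^2$. Since the dependence on $B$ is polynomial, both rates persist when $D$ and $k_{\max}$ grow like $N^{o(1)}$.

The last theorem shows that the exponent in (i) is optimal and that (ii) needs negative weights. The proof is in Appendix B.6.

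**Theorem 3.8.** *Suppose also that $\sigma'(0)\neq0$, and fix $D$ and $k_{\max}$. There are $\boldsymbol\theta^*\in\Theta$, $c>0$ and $N_0$ such that the following hold for $G=\Psi^\infty_{\boldsymbol\theta^*}$ and $N_0\le N<\infty$.*

*(i) Every measurable function $h$ of $a|_{\Lambda_N}$ satisfies $\|h-G(a)(x)\|\ge cN^{-\gamma/2}$ for all $x$.*

*(ii) Let $\hat{\boldsymbol\theta}$ minimize over $\Theta$ a convex combination of the losses $\mathcal L_{N'}$, $N_0\le N'\le N$. Then $\mathcal E_\infty(\hat{\boldsymbol\theta})\ge cN^{-\gamma}$.*

## 4 An exactly solvable example

Take $d=1$ and $S(k)=(1+4\pi^2k^2)^{-1}$, so that $s=1/2$ and $\gamma=2$. We fit the model $\theta\int a\,d\lambda_N$, $\theta\in\mathbb R$, to the target $\int a\,d\lambda_\infty$. Then $\mathcal L_N(\theta)=(\theta-1)^2+\theta^2V_N$, where
$$
V_N=\sum_{k\ne0}S(Nk)=\frac1{2N}\coth\frac1{2N}-1=\frac1{12N^2}-\frac1{720N^4}+O(N^{-6}).
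$$
Aliasing acts as a ridge penalty, and the minimizer is $1/(1+V_N)$. The two-grid loss $\frac43\mathcal L_N-\frac13\mathcal L_{N/2}$ replaces $V_N$ by $1/(180N^4)+O(N^{-6})$.

**Table 3:** Root-mean-square errors, computed from these formulas.

| Training loss | Evaluation | Leading term | Value at $N=16$ |
|---|---|---|---|
| $\mathcal L_N$ | training grid | $1/(\sqrt{12}\,N)$ | $1.8\times10^{-2}$ |
| $\mathcal L_N$ | continuum | $1/(12N^2)$ | $3.3\times10^{-4}$ |
| $\frac43\mathcal L_N-\frac13\mathcal L_{N/2}$ | continuum | $1/(180N^4)$ | $8.5\times10^{-8}$ |

Refining the test grid removes the aliasing noise and leaves only the bias that it caused during training. Extrapolation cancels the leading part of that bias.

## 5 Conclusion

For smooth norm-bounded FNOs of fixed depth, Matérn-type inputs and equivariant targets, least-squares training retains only the square of the aliasing error, up to $N^\varepsilon$. A signed combination of subgrid losses reduces the remainder to any algebraic order.

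The results concern grids that are large compared with $k_{\max}$ and the weight norms. They do not cover $k_{\max}$ comparable to $N$, ReLU, discontinuous inputs or positional encodings, and they leave the approximation error of the class in place. They therefore do not contradict the reported failures of super-resolution. The weights (2) require knowledge of $s$, and we have not optimized the number of subgrids or the constants.

## A Preliminaries

### A.1 Standard facts

For the Gaussian facts (F1) and (F2), see Bogachev (1998).

**(F1)** Put $\beta=\min(s,1)/2$ and $Z=1+\|a\|_{C^\beta}$. By the theorems of Kolmogorov and Fernique, $\mathbb Ee^{cZ^2}<\infty$ for some $c>0$.

**(F2)** Let $\|h\|_{\mathcal H}^2=\sum_k|\hat h(k)|^2/S(k)<\infty$. By the Cameron–Martin theorem, the law of $a+h$ has a density with respect to that of $a$, whose $L^r$ norm is $\exp((r-1)\|h\|_{\mathcal H}^2/2)$. Hence Hölder's inequality gives $\|f(a+h)\|_{L^q}\le C\|f(a)\|$ for $1\le q<2$. The constant depends only on $q$ and a bound for $\|h\|_{\mathcal H}$.

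**(F3)** If $f$ is $C^Q$ on a cube of side $t$ and $j<Q$, then
$$
\sup|\nabla^jf|\le C\big(t^{-j}\operatorname{avg}|f|+t^{Q-j}\sup|\nabla^Qf|\big).
$$
This follows from scaling, Taylor's theorem and the equivalence of norms on polynomials of degree less than $Q$.

**(F4)** If $Q>d$, then $|\int f\,d\lambda_N-\int f\,d\lambda_\infty|\le\sum_{k\ne0}|\hat f(Nk)|\le CN^{-Q}\|f\|_{C^Q}$.

**(F5)** Suppose that a sequence in a Banach space satisfies
$$
x_n=\sum_{\alpha\le p}2^{-n\alpha}P_\alpha(n)+O(2^{-np}),
$$
with $\alpha\in\mathcal I\cup\{0\}$ and polynomials $P_\alpha$. Then its generating function $\sum_nx_nz^n$ is meromorphic in $|z|<2^p$, with poles of order $\deg P_\alpha+1$ at $2^\alpha$. Conversely, suppose that the generating function is meromorphic in $|z|<2^{p+1}$ with poles only at such points. Then Cauchy's formula on a circle of radius slightly larger than $2^p$ gives such an expansion. Its coefficients and remainder are controlled by the size of the generating function on fixed contours.

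### A.2 Derivatives with respect to the input

Each proof below uses finitely many derivatives. We call $F$ *normalized* if $|F|_m\le1$ for an $m$ large enough for the argument at hand. This $m$ and all constants are independent of $F$.

Let $\mathbf n=(n_0;n_1,\dots,n_l)$ with $l,n_0\ge0$ and $n_1,\dots,n_l\ge1$, and let $|\mathbf n|$ be the sum of its entries. For $y\in(\mathbb T^d)^l$ and $u\in\mathbb R^l$, define
$$
\kappa_{\mathbf n}(y,u;u_0,\mu):=\partial_{u_0}^{n_0}\partial_{u_1}^{n_1}\cdots\partial_{u_l}^{n_l}\,\nabla_\mu^lF(u_0,\mu)\big[\delta_{(y_1,u_1)},\dots,\delta_{(y_l,u_l)}\big].
$$
The map $z\mapsto\delta_z$ is $C^{m-1}$ from $\Omega_R$ to $E_{m,R}$ with bounded derivatives. Hence, for normalized $F$, the derivatives of $\kappa_{\mathbf n}$ that we use are bounded by $Ce^R$ when all $|u_i|\le R$ and $\|\mu\|_{E_{m,R}}\le1$.

We regard $F_N$ as a function on the space of bounded Borel functions with the supremum norm. The $j$-th derivative of $a\mapsto\mu_a^N$ in the directions $h_1,\dots,h_j$ is
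$$
\varphi\mapsto\int\partial_u^j\varphi(y,a(y))\,h_1(y)\cdots h_j(y)\,\lambda_N(dy).
$$
Faà di Bruno's formula therefore gives
$$
\nabla^jF_N(a)[h_1,\dots,h_j]=\sum h_{I_0}(0)\int\kappa_{\mathbf n}\big(y,a(y);a(0),\mu_a^N\big)\prod_{i=1}^lh_{I_i}(y_i)\,\lambda_N^{\otimes l}(dy). \tag{4}
$$
The sum is over subsets $I_0\subset\{1,\dots,j\}$ and partitions $\{I_1,\dots,I_l\}$ of the complement. Here $n_i=|I_i|$, $h_I=\prod_{i\in I}h_i$ and $a(y)=(a(y_1),\dots,a(y_l))$. In particular, $|\nabla^jF_N(a)|\le Ce^{\|a\|_\infty}$ and $\|F_N\|\le C$, uniformly in $N$.

## B Proofs

### B.1 Proof of Lemma 3.3

Define smooth functions on $\mathbb T^d\times\mathbb R$ by $v_0(x,u)=\boldsymbol pu$ and $v_{t+1}=\sigma(W_tv_t+\mathcal K_t(v_t,\mu)+\boldsymbol b_t)$, where
$$
\mathcal K_t(v,\mu)(x,u)=\sum_{k\in K}e^{2\pi ik\cdot x}R_t^k\,\mu\big((y,u')\mapsto e^{-2\pi ik\cdot y}v(y,u')\big).
$$
Put $F^{\boldsymbol\theta}(u,\mu)=\boldsymbol q^\top v_T(0,u)$. When $\mu=\mu_a^N$, the functions $v_t(x,a(x))$ satisfy (1). This proves the identity.

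Let $X=C^{m+1}(\Omega_R;\mathbb R^{d_v})$, with the Euclidean norm on the values. Testing against unit vectors shows that $|\mu(v)|\le\|\mu\|_{E_{m,R}}\|v\|_X$. Thus $\mathcal K_t:X\times E_{m,R}\to X$ is bilinear with norm at most $B^C$.

The entrywise product satisfies $|v\odot v'|\le|v|\,|v'|$. By (A2), the map $v\mapsto\sigma(v)$ is therefore smooth on $X$. Its $j$-th derivative is $\sigma^{(j)}(v)\odot h_1\odot\dots\odot h_j$, with norm at most $C(1+\|v\|_X)^{m+1}$. This bound also holds for $j=0$, because $\sigma(0)=0$. None of these constants involves $d_v$.

Since $\|v_0\|_X\le DR$, the chain rule bounds the derivatives of $\mu\mapsto v_T\in X$ up to order $m$ by $(BR)^C$ on the unit ball. Finally, $(u,v)\mapsto\boldsymbol q^\top v(0,u)$ is $C^m$ on $[-R,R]\times X$ and linear in $v$, and $R^Ce^{-R}$ is bounded. □

### B.2 Proof of Lemma 3.4

Let $F$ be normalized, and let $\eta>0$ satisfy $\|F_\infty\|\le\eta$. It suffices to prove $\|F_N\|\le C\eta^{1-\varepsilon}+CN^{-p}$. We may assume that $\eta$ is small.

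We suppress the arguments $(a(0),\mu_a^\infty)$ and put
$$
\bar\kappa_{\mathbf n}(y):=\kappa_{\mathbf n}(y,a(y)),\qquad Y_j:=\max_{|\mathbf n|=j}\sup_y|\bar\kappa_{\mathbf n}(y)|.
$$
Then $Y_0=|F_\infty|$ and $Y_j\le Ce^Z$. By (4), $|\nabla^jF_\infty(a)|\le CY_j$.

By (F1), we can choose $R=C\sqrt{\log(1/\eta)}$ so that $\mathcal G=\{Z\le R\}$ has probability at least $1-\eta^4$. Every factor $e^{CR}$ is then $\eta^{-o(1)}$. Fix $q\in[1,2)$ and put $X_j=\|Y_j\mathbf 1_{\mathcal G}\|_{L^q}$. In Steps 1–3, $j\ge1$ and $Q\ge2$ are fixed, and $\rho$ is the reciprocal of a large integer.

**Step 1: derivatives along bumps.** Let $0\le\phi\le1$ be smooth and supported in $(-\frac12,\frac12)^d$, with $\phi(0)=1$. For $x$ in the grid of spacing $\rho^2$, let $h_x=\phi((\cdot-x)/\rho^2)$. These bumps have disjoint supports, and $\|h_x\|_{\mathcal H}\le C\rho^{-2s}\le\rho^{-\gamma}$.

Apply (F3), with a sufficiently high order, to $\tau\mapsto F_\infty(a+\sum_i\tau_ih_{x_i})$ on $[0,\rho^\gamma]^j$. Taking $L^q$ norms and using (F2), we obtain
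$$
\big\|\nabla^jF_\infty(a)[h_{x_1},\dots,h_{x_j}]\big\|_{L^q}\le C\big(\rho^{-\gamma j}\eta+\rho^{4dj+Q}\big) \tag{5}
$$
for all grid points $x_1,\dots,x_j$, distinct or not.

**Step 2: oscillation of the kernels.** Work on $\mathcal G$, and let
$$
H:=e^{CR}\Big(\sum_{i=1}^{Q-1}\rho^{\beta i}Y_{j+i}+\rho^{\beta Q}\Big).
$$
Fix $|\mathbf n|=j$ and $y$. Consider $f(z)=\kappa_{\mathbf n}(y+z,a(y))$ for $|z|_\infty\le\rho$. Differentiating $\kappa_{\mathbf n}$ in $u_i$ raises $n_i$ by one, and $|a(y)-a(y+z)|\le CR\rho^\beta$. Taylor's formula in $u$ at $a(y+z)$ thus gives
$$
|f(z)-\bar\kappa_{\mathbf n}(y+z)|\le H.
$$
Hence $|f|\le Y_j+H$, and (F3) gives $|\nabla f|\le C\rho^{-1}(Y_j+H)$. Since $f(0)=\bar\kappa_{\mathbf n}(y)$, it follows that
$$
|\bar\kappa_{\mathbf n}(y+z)-\bar\kappa_{\mathbf n}(y)|\le C\rho Y_j+CH\qquad\text{if }|z|_\infty\le(j+2)\rho^2. \tag{6}
$$

**Step 3: isolating one kernel.** Choose distinct nonzero grid points $x_1,\dots,x_l$ with $|x_i-y_i|_\infty\le(j+1)\rho^2$, and let $x_0=0$. Apply (4) with $N=\infty$ and with $n_i$ copies of $h_{x_i}$ for $0\le i\le l$.

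In a nonzero term, $I_0$ contains only copies of $h_0$, and each other block contains copies of a single bump. Exactly one such term has $l$ integration variables. It equals $c_{\mathbf n}\rho^{2dl}$, with $c_{\mathbf n}>0$, times a weighted average of $\bar\kappa_{\mathbf n}$ over points covered by (6). Every other nonzero term has at least $l+1$ integration variables and is bounded by $\rho^{2d(l+1)}Y_j$.

Divide by $c_{\mathbf n}\rho^{2dl}$ and maximize over $y$ and $\mathbf n$. This gives
$$
Y_j\le C\rho^{-2dj}\sum_{x_1,\dots,x_j}\big|\nabla^jF_\infty(a)[h_{x_1},\dots,h_{x_j}]\big|+C\rho Y_j+CH,
$$
where the sum has $\rho^{-2dj}$ terms. We absorb $C\rho Y_j$ into the left side and use (5). With $A=4d+\gamma$, we obtain
$$
X_j\le e^{CR}\Big(\rho^{-Aj}\eta+\sum_{i=1}^{Q-1}\rho^{\beta i}X_{j+i}+\rho^{\beta Q}\Big). \tag{7}
$$

**Step 4: closing the inequalities.** Let $\vartheta=\beta/A\in(0,1)$ and $\varepsilon_1>0$. We claim that
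$$
X_j\le e^{C_jR}\,\eta^{1-\varepsilon_1j^\vartheta}\qquad(j\ge1).
$$
This is immediate when $\varepsilon_1j^\vartheta\ge1$. For the finitely many other $j$ we use downward induction. In (7), take $1/\rho=\lceil\eta^{-\varepsilon_1j^{\vartheta-1}/A}\rceil$, and take $Q$ so large that $\rho^{\beta Q}\le\eta$. This $Q$ does not depend on $\eta$. The first and last terms have the required size. The $i$-th term of the sum carries the power of $\eta$
$$
1-\varepsilon_1(j+i)^\vartheta+\varepsilon_1\vartheta\, i\,j^{\vartheta-1}\ \ge\ 1-\varepsilon_1j^\vartheta,
$$
by concavity. The claim follows.

Now $\|Y_j\mathbf 1_{\mathcal G}\|\le e^{CR}X_j^{q/2}$. Take $\varepsilon_1$ small and $q$ close to $2$, and use Hölder's inequality and (F1) on the complement of $\mathcal G$. For all fixed $j\ge0$ and $C'$, we get
$$
\|e^{C'Z}Y_j\|\le C\eta^{1-\varepsilon}. \tag{8}
$$

**Step 5: reaching the grid.** Fix $a$. For $t\ge0$, define a probability measure by
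$$
\mu_t(\varphi)=\int\!\!\int_{[0,1)^d}\varphi\big(x+tz/N,\ a(x)\big)\,dz\,\lambda_N(dx).
$$
Then $\mu_0=\mu_a^N$. For $i<m$, the $i$-th derivative of $t\mapsto\mu_t$ has norm $O(N^{-i})$ in $E_{m,Z}$. Hence the $Q$-th derivative of $t\mapsto F(a(0),\mu_t)$ is $O(e^ZN^{-Q})$. So is its $Q$-th finite difference at $0,1,\dots,Q$. Consequently,
$$
|F_N(a)|\le2^Q\max_{t=1,\dots,Q}|F(a(0),\mu_t)|+Ce^ZN^{-Q}. \tag{9}
$$

For a positive integer $t$, the measure $\mu_t$ is a Young measure, that is, a limit of measures $\mu_b^\infty$ with oscillating $b$. Indeed, let $x(y)\in\Lambda_N$ be the lower corner of the cell containing $y$. Then
$$
\mu_t(\varphi)=\int t^{-d}\sum_{i\in\{0,\dots,t-1\}^d}\varphi\big(y,\ a(x(y)-i/N)\big)\,dy .
$$
Cut each cell into $k^d$ equal cubes, and each cube into $t^d$ equal subcubes. Let $b_k$ take the $t^d$ values above on these subcubes, and redefine $b_k(0)=a(0)$. Then $\mu_{b_k}^\infty\to\mu_t$ in $E_{1,Z}$ as $k\to\infty$, and $\|b_k-a\|_\infty\le CZN^{-\beta}$.

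Apply Taylor's formula for $F_\infty$ at $a$ to $b_k$, and let $k\to\infty$. This gives
$$
|F(a(0),\mu_t)|\le e^{CZ}\Big(\sum_{j<Q}Y_j+N^{-\beta Q}\Big).
$$
Choose $Q\ge p/\beta$ and combine this with (8) and (9). □

### B.3 Proof of Lemma 3.5

We first prove an Euler–Maclaurin expansion for products of covariances.

Let $(\mathsf T_n)_{n\ge0}$ be distributions with a common compact support. Call the sequence *expandable* if there are an integer $c\ge1$ and distributions $U_{\alpha,i}$, for $\alpha\in\mathcal I\cup\{0\}$ and $0\le i\le c$, with the following properties. Each $U_{\alpha,i}$ has order at most $\lfloor\alpha\rfloor+c$, we have $U_{0,i}=0$ for $i\ge1$, and for all $p\ge0$,
$$
\Big|\mathsf T_n(\varphi)-\sum_{\alpha\le p}\sum_{i\le c}2^{-n\alpha}n^iU_{\alpha,i}(\varphi)\Big|\le C_p2^{-np}\|\varphi\|_{C^{\lfloor p\rfloor+c}}. \tag{10}
$$
A general sequence is *locally expandable* if it is expandable after multiplication by any test function. By partitions of unity, this can be checked near each point.

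Expandability is preserved by sums, smooth multipliers and linear changes of variables. It is also preserved when finitely many terms are changed by compactly supported measures.

It is preserved by tensor products as well. Expand the first factor to order $p$. Against its term with exponent $\alpha$, expand the second factor to order $p-\alpha+1$. Against its remainder, use that the second factor is bounded in some fixed order. Exponents and orders add, so every remainder has order at most $p$ plus a constant.

**Lemma B.1.** *Let $y_0=0$, and let $\Gamma(y_1,\dots,y_l)$ be a finite product of factors $\mathcal C(y_i-y_j)$ with $i\ne j$. Let $\nu_n$ be a product measure on $(\mathbb T^d)^l$ whose factors are $\lambda_{2^n}$ for a fixed set of indices and $\lambda_\infty$ for the others. Then $(\Gamma\nu_n)$ is expandable, and $U_{0,0}=\Gamma\,dy$.*

*Proof.* Since $\Gamma$ is continuous, $\Gamma\nu_n\to\Gamma\,dy$, which identifies $U_{0,0}$.

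Near a given configuration, lift to $\mathbb R^{dl}$ so that coinciding points have the same lift and $y_0=0$. Each factor of $\nu_n$ becomes Lebesgue measure or the lattice measure $2^{-nd}\sum_{x\in2^{-n}\mathbb Z^d}\delta_x$. By (A1), it suffices to prove that $(\Gamma\nu_n)$ is locally expandable on $\mathbb R^{dl}$ when $\Gamma$ is a *monomial*. By this we mean a product of $e$ factors of the form $|y_i-y_j|^{2s}$ or $|y_i-y_j|^{2s}\log|y_i-y_j|$.

A single lattice measure is locally expandable by Poisson summation, as in (F4). This settles the case $e=0$. For $e\ge1$ we use induction on $l$, the case $l=0$ being empty.

*Away from the origin.* Near $y^*\ne0$, group the indices $0,\dots,l$ into blocks according to equality of the points $y_i^*$. There are at least two blocks. Factors joining different blocks are smooth near $y^*$. Up to a smooth multiplier, the sequence is therefore a tensor product over the blocks.

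The block containing $0$ has fewer than $l$ variables, so the induction hypothesis applies to it. In any other block choose a root $i$, taking a lattice index if there is one. Replace the other variables of the block by $y_j-y_i$. This substitution preserves the product measure. The block becomes the tensor product of the measure of the root and a monomial sequence in fewer than $l$ variables. Hence every monomial sequence is locally expandable on $\mathbb R^{dl}\setminus\{0\}$.

*At the origin.* Let $\chi$ be a cutoff supported in the unit ball and equal to one near $0$. Put $\psi=\chi-\chi(2\,\cdot)$, so that
$$
\chi=\sum_{j<n}\psi(2^j\cdot)+\chi(2^n\cdot).
$$
We have $\Gamma(2^{-j}y)=2^{-2sej}\sum_{i\le e}j^i\Gamma_i(y)$, where each $\Gamma_i$ is a linear combination of monomials. Let $\omega=2se+dl\in\mathcal I$. Rescaling each piece gives
$$
(\chi\Gamma\nu_n)(\varphi)=\sum_{i\le e}\sum_{j=0}^n\mathsf S^{i}_{n-j}\big(\mathsf V^i_j\varphi\big),\qquad \mathsf V_j^i\varphi:=2^{-j\omega}j^i\varphi(2^{-j}\cdot), \tag{11}
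$$
where $\mathsf S^i_k=\psi\Gamma_i\nu_k$ for $k\ge1$ and $\mathsf S_0^i=\chi\Gamma_i\nu_0$.

Since $\psi$ vanishes near $0$, each $(\mathsf S_k^i)_k$ is expandable, say with constant $c$. By (F5), its generating function is meromorphic in $|z|<2^p$ with values in the dual of $C^m$, where $m=\lfloor p\rfloor+c$.

On the ball of radius $2$, Taylor's formula gives
$$
\varphi(2^{-j}y)=\sum_{k<m}2^{-jk}\,\frac{\nabla^k\varphi(0)[y,\dots,y]}{k!}+O\big(2^{-jm}\|\varphi\|_{C^m}\big)\quad\text{in }C^m .
$$
Thus $\sum_jz^j\mathsf V_j^i$ is meromorphic in $|z|<2^p$ with values in the bounded operators on $C^m$. Its poles lie at the points $2^{\omega+k}$ and have order at most $e+1$.

The sum (11) is a convolution, so its generating function is a sum of products of these two functions. Its poles lie at points $2^\alpha$ with $\alpha\in\mathcal I\cup\{0\}$. Their orders are at most $c+e+2$, and the pole at $1$ is at most simple. Since $p$ is arbitrary, (F5) gives (10) with $c+e+2$ in place of $c$. □

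*Proof of Lemma 3.5.* Let $H_N$ be $F_NF'_N$ or $F_NF'_\infty$, so that $f(N)=\mathbb EH_N-\mathbb EH_\infty$. For an integer $L\ge1$, write $a=b+\xi$, where $b$ contains the modes $|k|_\infty\le L$.

The fields $b$ and $\xi$ are independent, and $\mathbb E\,\xi(y)^2\le CL^{-2s}$. Since $b=\mathbb E[a\mid b]$, Jensen's inequality bounds each exponential moment of $\|b\|_\infty$ uniformly in $L$. The same then holds for $\|\xi\|_\infty$. By Bernstein's inequality for trigonometric polynomials, $\|b\|_{C^i}\le CL^i\|b\|_\infty$. The covariance $\mathcal C_L$ of $b$ satisfies $\|\mathcal C_L\|_{C^i}\le CL^i$.

Fix $Q>d$ and expand $H_N(b+\xi)$ in $\xi$ through degree $Q-1$. By (4) and Hölder's inequality, the expected remainder is $O(L^{-sQ})$, uniformly in $N\le\infty$. Write the retained terms using the Leibniz rule and (4).

With $R=1+\|b\|_\infty$, (F4) gives
$$
\|\mu_b^N-\mu_b^\infty\|_{E_{Q,R}}\le C(LR/N)^Q.
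$$
We may therefore replace $\mu_b^N$ by $\mu_b^\infty$ in the last argument of every kernel, at an expected cost $O((L/N)^Q)$.

Now take the expectation over $\xi$ by Wick's formula, and multiply out the factors $\mathcal C-\mathcal C_L$. Then take the expectation over $b$. The result is
$$
f(2^n)=\sum_\Gamma\big(\Gamma\nu_n-\Gamma\,dy\big)(\varphi_{\Gamma,L})+O\big(L^{-sQ}+(2^{-n}L)^Q\big). \tag{12}
$$
The sum is over a finite family of sequences as in Lemma B.1, and this family depends only on $Q$. Each $\varphi_{\Gamma,L}$ is a sum of expectations of products of two kernels evaluated along $b$, multiplied by factors $\mathcal C_L(y_i-y_j)$ and bounded constants. It does not depend on $n$. For each fixed $i$ and normalized $F,F'$, it satisfies $\|\varphi_{\Gamma,L}\|_{C^i}\le CL^i$.

Let $c$ be a common constant in (10) for this family. Take integers $P$ and $J>\max(P,c)$. Apply (12) on the grids $N/2^j$, $0\le j\le r_J$, with the same cutoff $L=\lceil\sqrt N\rceil$ on all of them, and use (10) at order $P$. The weights (2) annihilate all terms with $0<\alpha\le P$, so
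$$
\Big|\sum_jw_jf(N/2^j)\Big|\le C\big(N^{-P+(P+c)/2}+N^{-sQ/2}+N^{-Q/2}\big).
$$
Choosing first $Q$ and then $P$ large makes the right side $O(N^{-p-2})$.

Since $f$ is bounded, it follows that $\Pi_J(z)\sum_nf(2^n)z^n$ is holomorphic and bounded by $C$ in $|z|<2^{p+1}$. The zeros of $\Pi_J$ are points $2^\alpha$ with $\alpha\in\mathcal I$. Dividing by $\Pi_J$ and applying (F5) proves (3). □

### B.4 Proof of Theorem 3.6

The following lemma combines an expansion with a bound that has no rate.

**Lemma B.2.** *Given $p>0$ and $0<\varepsilon<\gamma$, the following holds for all sufficiently large $P$. Suppose that $f$ has an expansion (3) to order $P$, and that $|f(N)|\le C(\eta^{1-1/P}+N^{-P})$ for all $N$, where $0\le\eta\le C$. Then*
$$
|f(N)|\le C'\big(N^{-\gamma+\varepsilon}\eta+N^{-p}\big).
$$

*Proof.* By a limit argument we may assume $\eta>0$. Choose $n_0\ge0$ with $2^{-n_0P}\asymp\eta$. For $n\ge n_0$, the sequence $\sum_{\alpha\le P}2^{-n\alpha}P_\alpha(n)$ is $O(\eta^{1-1/P})$.

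Sequences of this form, with bounded degrees, make up a fixed finite-dimensional space that is invariant under shifts. Their coefficients are bounded by a constant times a fixed number of initial values. Apply this to the sequence shifted by $n_0$, and then undo the shift. For $\alpha\le p$, the coefficients of $P_\alpha$ are at most
$$
C2^{n_0\alpha}(1+n_0)^C\eta^{1-1/P}\le C\eta^{1-(p+2)/P}.
$$
The terms with $\alpha>p$ are $O(N^{-p})$. Hence
$$
|f(N)|\le CN^{-\gamma+\varepsilon/2}\eta^{1-(p+2)/P}+CN^{-p}.
$$
Let $P$ be large. If $\eta\ge N^{-2p}$, then $\eta^{-(p+2)/P}\le N^{\varepsilon/2}$. Otherwise, $\eta^{1-(p+2)/P}\le\eta^{1/2}\le N^{-p}$. □

*Proof of Theorem 3.6.* For normalized $F$, apply Lemma B.2 to $f(N)=\|F_N-F_\infty\|^2$ and $\eta=\|F_\infty\|^2$. Its hypotheses hold by Lemmas 3.4 and 3.5. We obtain, for all $\varepsilon$ and $p$,
$$
\|F_N-F_\infty\|\le C\big(N^{-\gamma/2+\varepsilon}\|F_\infty\|+N^{-p}\big). \tag{13}
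$$
This implies $\|F_\infty\|\le2\|F_N\|+CN^{-p}$. For large $N$ the implication follows by absorption, and for bounded $N$ from $\|F_\infty\|\le C$.

By stationarity we may take $x=0$. The functional $F=B^{-C}(F^{\boldsymbol\theta}-F^{\boldsymbol\theta'})$ is normalized by Lemma 3.3. Apply (13) to it at $N$ and at $M$, and add the two bounds. □

### B.5 Proof of Theorem 3.7

The network (1) commutes with translations by $\Lambda_N$. By stationarity and (A3),
$$
\mathcal L_N(\boldsymbol\theta)=\|F_N^{\boldsymbol\theta}-g\|^2\qquad(N\le\infty).
$$
Put $F=F^{\boldsymbol\theta}$ and $\Delta=F^{\hat{\boldsymbol\theta}}-F^{\boldsymbol\theta}$. After dividing $F,\Delta,g$ and $\zeta$ by $B^C$, we may assume that $F$ and $\Delta$ are normalized. Write
$$
\hat E=\|F_\infty+\Delta_\infty-g\|,\qquad E=\|F_\infty-g\|,\qquad \eta=\|\Delta_\infty\|\le\hat E+E.
$$
Expanding the squares gives
$$
\mathcal L_N(\hat{\boldsymbol\theta})-\mathcal L_N(\boldsymbol\theta)=\hat E^2-E^2+f(N)+2\langle\Delta_N-\Delta_\infty,\,F_\infty-g\rangle, \tag{14}
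$$
where
$$
f(N)=\|\Delta_N\|^2-\|\Delta_\infty\|^2+2\langle\Delta_N,\,F_N-F_\infty\rangle .
$$
By Lemma 3.5, $f$ has an expansion (3) to any prescribed order.

Let $\delta=N^{-\gamma/2+\varepsilon}$. Let $\rho=N^{-\gamma+\varepsilon}$ in case (i), and $\rho=N^{-p}$ in case (ii). By (13) with a sufficiently high order, the last term of (14) is at most $C\delta E(\eta+\rho)$ in absolute value.

In case (i), note that $|f(N)|\le C(\|\Delta_N\|+\eta)$. Lemmas 3.4 and B.2 then give $|f(N)|\le C\rho(\eta+\rho)$.

In case (ii), take the weighted sum of (14) over the grids $N/2^j$. Choose $J$ larger than $2p$ and than the degree bound in (3) at order $2p$. Then $|\sum_jw_jf(N/2^j)|\le C\rho^2$. The term $\hat E^2-E^2$ is unchanged because the weights sum to one.

In both cases the difference of the losses is at most $\zeta^2$. We use only the weaker bound $\zeta(\eta+\zeta)$, and obtain
$$
\hat E^2-E^2\le C(\delta E+\rho)(\eta+\rho)+\zeta(\eta+\zeta). \tag{15}
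$$
If $\hat E\le\max(\rho,\zeta)$, the conclusion holds. Otherwise $\eta+\rho$ and $\eta+\zeta$ are at most $2(\hat E+E)$. Dividing (15) by $\hat E+E$ then gives
$$
\hat E\le(1+2C\delta)E+2C\rho+2\zeta.
$$
Undoing the normalization completes the proof. □

### B.6 Proof of Theorem 3.8

Use a single channel and zero biases. Set $\boldsymbol p=\boldsymbol q=e_1$, $R_0^0=\tau e_1e_1^\top$ and $W_t=e_1e_1^\top$ for $t\ge1$, where $0<\tau\le1$. Let all other weights vanish. With $\phi(x)=\sigma^{\circ T}(\tau x)$, the resulting functional $F=F^{\boldsymbol\theta^*}$ satisfies
$$
g=F_\infty=\phi(X),\qquad F_N=\phi(X+\xi),\qquad X=\int a\,d\lambda_\infty,\quad \xi=\int a\,d\lambda_N-X.
$$
The variables $X$ and $\xi$ are independent centered Gaussians. Their variances are $S(0)$ and $V_N=\sum_{k\ne0}S(Nk)\asymp N^{-\gamma}$. Fix $\tau$ so small that
$$
\mathbb E\big[\phi'(X)^2+\tfrac12\phi(X)\phi''(X)\big]=\tau^2\big(\sigma'(0)^{2T}+O(\tau)\big)>0 .
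$$

(i) The discrete Fourier coefficients of $a|_{\Lambda_N}$ at nonzero frequencies are independent of $(X,\xi)$. Hence the conditional variance of $X$ given the grid values is $S(0)V_N/(S(0)+V_N)\asymp N^{-\gamma}$.

Let $X'$ be a conditionally independent copy of $X$. The least possible mean squared error is $\frac12\mathbb E(\phi(X)-\phi(X'))^2$. The centered Gaussians $X+X'$ and $X-X'$ are independent. The first has bounded variance, and the second has variance $\asymp N^{-\gamma}$. Since $|\phi'|$ is bounded below near $0$, the claim follows.

(ii) Taylor's formula gives, for large $N'$,
$$
\langle F_{N'}-g,F_{N'}\rangle=V_{N'}\,\mathbb E\big[\phi'(X)^2+\tfrac12\phi(X)\phi''(X)\big]+O(V_{N'}^{3/2})\ge cN'^{-\gamma}.
$$
Let $\pi_{N'}$ be the convex weights, and put $\hat F=F^{\hat{\boldsymbol\theta}}$. Multiplying $\hat{\boldsymbol q}$ by $t\in[0,1]$ keeps the parameter in $\Theta$. Minimality at $t=1$ therefore gives
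$$
\sum_{N'}\pi_{N'}\langle\hat F_{N'}-g,\hat F_{N'}\rangle\le0.
$$
Subtracting and using (13), we obtain
$$
c\sum_{N'}\pi_{N'}N'^{-\gamma}\le C\sum_{N'}\pi_{N'}\|\hat F_{N'}-F_{N'}\|\le C\,\mathcal E_\infty(\hat{\boldsymbol\theta})+C\sum_{N'}\pi_{N'}N'^{-\gamma-1}.
$$
For large $N_0$ the last sum is absorbed into the left side. Finally, $\sum_{N'}\pi_{N'}N'^{-\gamma}\ge N^{-\gamma}$. □

## C Training with finitely many samples

**Corollary C.1.** *Suppose that Assumption 3.1 holds and that $|g(a)|\le C_G(1+\|a\|_\infty)$. Let $(\mathcal L,\rho)$ be $(\mathcal L_N,N^{-\gamma+\varepsilon})$ or $(\mathcal L_N^{(J)},N^{-p})$, as in Theorem 3.7. Let $\hat{\boldsymbol\theta}$ minimize over $\Theta$ the empirical version of $\mathcal L$, computed from $n\ge3$ independent input–output pairs observed on $\Lambda_N$. With probability at least $1-2/n$,*
$$
\mathcal E_\infty(\hat{\boldsymbol\theta})\le\big(1+CN^{-\gamma/2+\varepsilon}\big)\min_\Theta\mathcal E_\infty+C\sqrt{d_{\boldsymbol\theta}/n}\,\log n+C\rho .
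$$
*Here $C$ may also depend on $D$, $k_{\max}$ and $C_G$.*

*Proof.* Let $\boldsymbol\theta^*$ minimize $\mathcal E_\infty$. Let $\ell_{\boldsymbol\theta}(a)$ be the loss of $\boldsymbol\theta$ on one sample minus that of $\boldsymbol\theta^*$, and put $\eta_{\boldsymbol\theta}=\|F_\infty^{\boldsymbol\theta}-F_\infty^{\boldsymbol\theta^*}\|$. By induction over the layers, the network output and its Lipschitz constant in $\boldsymbol\theta$ are at most $C(1+\|a\|_\infty)$ on every grid.

By (F1), the event $\mathcal U=\{1+\|a\|_\infty\le C\sqrt{\log n}\}$ has probability at least $1-n^{-2}$. All samples therefore lie in $\mathcal U$ with probability at least $1-1/n$. Moreover, $\mathbb E|\ell_{\boldsymbol\theta}|\mathbf 1_{\mathcal U^c}\le C/n$.

The variable $\ell_{\boldsymbol\theta}\mathbf 1_{\mathcal U}$ and its Lipschitz constant in $\boldsymbol\theta$ are bounded by $C\log n$. By factoring the differences of squares and using (13), its second moment is at most $C(\eta_{\boldsymbol\theta}+\rho)^2\log n$.

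Apply Bernstein's concentration inequality on a $1/n$-net of $\Theta$ with at most $(3Dn)^{d_{\boldsymbol\theta}}$ points. Put $\zeta_0=\sqrt{d_{\boldsymbol\theta}/n}\,\log n$. With probability at least $1-2/n$,
$$
\mathbb E\ell_{\boldsymbol\theta}-\frac1n\sum_{i=1}^n\ell_{\boldsymbol\theta}(a_i)\le C\zeta_0(\eta_{\boldsymbol\theta}+\rho+\zeta_0)\qquad\text{for all }\boldsymbol\theta\in\Theta .
$$
At $\hat{\boldsymbol\theta}$ the empirical mean is nonpositive. Hence $\mathcal L(\hat{\boldsymbol\theta})-\mathcal L(\boldsymbol\theta^*)\le\zeta(\eta_{\hat{\boldsymbol\theta}}+\zeta)$ with $\zeta=C(\zeta_0+\rho)$. This is the bound used in (15), so the proof of Theorem 3.7 applies. □
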